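# NONOSCILLATING TRAJECTORIES OF FIRST-ORDER CONVEX SEMIALGEBRAIC INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order differential inclusions with state constraints on a half-line, with free initial time and state. The constraints are semialgebraic in time, state and velocity, and closed and convex in state and velocity. We prove that if there is a trajectory of at most polynomial growth, then there is one that does not oscillate: its components lie in a Hardy field and are described by transseries. No nondegeneracy condition is needed. For rational data, the existence of a trajectory of polynomial growth is therefore decidable. The infimum of a convex semialgebraic asymptotic cost over these trajectories is then infinite or a computable algebraic number. For autonomous inclusions, exponential growth is allowed. An example shows that iterated logarithms of any depth can be unavoidable.

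**Keywords:** Convex differential inclusion, state constraints, viability, Hardy field, transseries, decidability.

**AMS Subject Classification:** 34A60, 49J53, 34C10, 03C64, 12H05.

## 1. Introduction

This paper concerns the following problem on a half-line:

$$\text{minimize } \limsup_{t\to\infty} f(x(t),t), \tag{1}$$

$$(\mathrm{PC}_\infty)\qquad x'(t)\in F(x(t),t)\quad\text{a.e. } t\ge t_0, \tag{2}$$

$$x(t)\in D(t),\quad t\ge t_0. \tag{3}$$

Here $F(\cdot,t):\mathbb R^n\rightrightarrows\mathbb R^n$ and $D(t)\subseteq\mathbb R^n$. A *trajectory* is a locally absolutely continuous solution of (2), (3), with $t_0$ and $x(t_0)$ free. It is *tempered* if $|x(t)|\le t^N$ for some $N$ and all large $t$. Put
$$Z(t)=\{(x,v):x\in D(t),\ v\in F(x,t)\}.$$

**Condition A.** The set $\{(t,x,v):(x,v)\in Z(t)\}$ is semialgebraic, and every $Z(t)$ is closed and convex. The function $f$ is real-valued, semialgebraic and convex in $x$.

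Mahmudov and Mastaliyeva [10] study (2), (3) on a finite interval, together with an undivided endpoint constraint. Their optimality and duality theorems start from a given feasible trajectory. We remove the endpoint constraint and ask when the remaining convex constraints can be maintained forever, and at what cost.

For an autonomous inclusion with compact convex graph, averaging reduces the question to the existence of an equilibrium; see [3] for the general theory. For convex processes, eigenvectors play a similar role [4]. Existence of an infinite trajectory is decidable for linear dynamics in a polyhedron, in discrete time [14] and in continuous time [12]. The closest earlier result is that of Karimov, Ouaknine and Worrell [9]. They prove decidability for autonomous polyhedral discrete inclusions in every dimension, with exponential polynomials as witnesses.

Beyond polyhedra such witnesses no longer suffice. A Riccati inequality is a convex constraint, so the problem contains the logarithmic thresholds of oscillation theory [8]. Aschenbrenner, van den Dries and van der Hoeven [2] proved that solvability of algebraic differential inequalities *in transseries* is decidable. This does not decide whether a real trajectory exists, since all trajectories might oscillate.

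Our main result, Theorem 7.1, says that under Condition A this cannot happen to tempered trajectories: *if a tempered trajectory exists, then a tempered transseries solution exists.* In two cases the growth restriction disappears: when every $D(t)$ is bounded, and when the inclusion is autonomous with linear growth. We do not treat faster growth in general, nor nonclosed constraints.

The plan of the paper is the following.

Section 2 states the facts used from real algebra and from the theory of transseries.

Section 3 constructs fields $K_j$ of formal series. They contain the first $j$ of the scales $t,\log t,\log\log t,\dots$, while the next logarithm is replaced by a local variable.

Section 4 introduces an auxiliary conic problem with constant coefficients.

Section 5 reduces a time-dependent problem to a conic problem in the time $\log t$. This change of variable is the usual upward shift of transseries theory [2].

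Section 6 solves the conic problems so obtained in every $K_j$, by induction on $j$.

Section 7 lets $j\to\infty$ and proves the main theorem and its corollaries.

Section 8 gives examples.

## 2. Needed facts and notation

The dual of a cone $\Gamma$ is $\Gamma^*=\{c:\langle c,u\rangle\ge0\ \forall u\in\Gamma\}$. A cone is *pointed* if it contains no line. Closed balls are written $B(u,\rho)$.

We identify a semialgebraic set with its defining formula. A first-order statement about ordered fields has the same truth value in all real closed fields containing its parameters [5]. We call this *transfer*. It lets us use distances, separation theorems and first-order consequences of compactness over these fields.

For a ring $A$, let $A((t^{\mathbb R}))$ be the ring of series $a=\sum_{\lambda\in\mathbb R}a_\lambda t^\lambda$, with $a_\lambda\in A$, such that every nonempty subset of the support has a largest element. The largest exponent is $\deg a$, and $\deg0=-\infty$. The degree of a vector is the largest degree of a component. Sums of terms whose degrees tend to $-\infty$ converge. If $A$ is a real closed field, so is $A((t^{\mathbb R}))$, with $t>A$. Put
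$$k=\mathbb R((t^{\mathbb R})).$$
This is a differential subfield of the field $\mathbb T$ of logarithmic-exponential transseries in $t$ [2, Appendix A].

**Definition 2.1.** A *Hardy field* is a field of germs of real functions at $+\infty$ that is closed under differentiation. A trajectory is *nonoscillating* if its components lie in one Hardy field containing $\mathbb R(t)$.

For such a trajectory, every polynomial in $t,x,x',x'',\dots$ is eventually zero or eventually of constant sign.

**Definition 2.2** ([2, §10.5]). A *pre-$H$-field* is an ordered differential field with a convex valuation ring $\mathcal O$, with maximal ideal $\mathfrak m$, such that:

1. $g>\mathcal O$ implies $g'>0$;
2. $h\in\mathcal O$ and $0\ne g\in\mathfrak m$ imply $h'\in(g'/g)\mathfrak m$.

We use the following results.

**(F1)** [1] The ordered differential field $\mathbb T$ is isomorphic to a Hardy field of analytic germs.

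After a translation of the argument, $t$ corresponds to the identity germ. We fix this identification. An element of $k$ of degree $\lambda$ is then asymptotic to a nonzero multiple of $t^\lambda$. By quantifier elimination, a first-order statement about ordered fields with parameters in $k$ holds in $k$ exactly when it holds in $\mathbb R$ for all large values of $t$.

**(F2)** [2, Chapters 14–16]

(a) Let a pre-$H$-field contain the differential field $\mathbb R(t)$, with $t'=1$ and $t>\mathcal O$. If a finite system of algebraic differential equations and inequalities over $\mathbb R(t)$ is solvable in it, then it is solvable in $\mathbb T$.

(b) The first-order theory of the ordered differential field $\mathbb T$ is decidable. It has a model whose constants are the real algebraic numbers.

In the terminology of [2], part (a) combines three facts. Every pre-$H$-field extends to an $\omega$-free newtonian Liouville closed $H$-field. These fields, which include $\mathbb T$, eliminate quantifiers as $\Lambda\Omega$-fields (Theorem 16.0.1). Finally, the grounded $H$-field $\mathbb R(t)$ has a unique $\Lambda\Omega$-expansion (§16.3).

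**(F3)** [6, §2.4.4] A finite-dimensional ultrametric normed space over a spherically complete field has an orthogonal basis. This applies to $k$ with the absolute value $\exp(\deg a)$.

**(F4)** [11] If $G\subseteq k^r$ is semialgebraic, then the set of real points infinitesimally close to $G$ is closed and semialgebraic.

For a locally integrable function $g$ on a half-line, define
$$\chi(g)=\inf\Big\{\alpha:\int^\infty e^{-\alpha s}|g(s)|\,ds<\infty\Big\},\qquad
\operatorname{ord}g=\inf\Big\{\alpha:\int^\infty t^{-\alpha-1}|g(t)|\,dt<\infty\Big\}.$$
Thus $\operatorname{ord}g=\chi(g\circ\exp)$. For functions of order $<+\infty$ and $a\in k$,
$$\operatorname{ord}(g+h)\le\max(\operatorname{ord}g,\operatorname{ord}h),\qquad \operatorname{ord}(ag)=\deg a+\operatorname{ord}g. \tag{4}$$
Differential equations for locally integrable functions are understood in the sense of distributions.

## 3. Formal trajectories

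Let $A_0=\mathbb R[z]$. Let $K_0$ be the real closure of $\mathbb R(z)$, with $z$ a positive infinitesimal and derivation $\partial_0=d/dz$. For $j\ge1$ put
$$A_j=A_{j-1}((t_j^{\mathbb R})),\qquad K_j=K_{j-1}((t_j^{\mathbb R})).$$
Define two derivations, term by term, by
$$\theta_j(at_j^\lambda)=(\partial_{j-1}a+\lambda a)\,t_j^\lambda,\qquad \partial_j=t_j^{-1}\theta_j .$$
When $j$ is fixed we write $t,\theta,\partial$ and regard $k$ as a subfield of $A_j$. One should think of $\partial$ as $d/dt$ and of $\theta$ as $d/d\log t$. The derivation $\theta$ does not raise degrees, and $\partial$ lowers them by at least one.

**Proposition 3.1.** *The constants of $K_j$ are the real numbers. Let $P$ be a real polynomial matrix of full row rank. Then $P(\partial)$ is surjective on vectors over $A_j$. For $j\ge1$, the operator $P(\theta)$ has an $\mathbb R$-linear right inverse over $A_j$ that does not raise degrees. Likewise $P(\partial)$ has one that raises degrees by at most the degree of a nonzero maximal minor of $P$.*

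*Proof.* For real $\lambda\ne0$, the equation $\partial_{j-1}a=-\lambda a$ has no nonzero solution in $K_{j-1}$. For $j=1$ this holds because exponentials are not algebraic, and for $j>1$ because $\partial_{j-1}$ lowers degrees. The first assertion follows by induction.

Using a nonzero maximal minor and the adjugate matrix, we may assume that $P$ is a nonzero scalar polynomial. Surjectivity on $\mathbb R[z]$ is clear. Given surjectivity on $A_{j-1}$, invert $P(\theta)$ term by term, using
$$P(\theta)(at^\lambda)=\big(P(\partial_{j-1}+\lambda)a\big)t^\lambda.$$
Then $\partial=t^{-1}\theta$ has a right inverse that raises degrees by at most one. A factor $q(\partial)$ with $q(0)\ne0$ is inverted by a power series in $\partial$. □

**Definition 3.1.** Let $j\ge1$, let $\Gamma\subseteq\mathbb R^m$ be a closed convex semialgebraic cone, and let $y\in K_j^m$. The *margin* $\operatorname{mar}_\Gamma y$ is the degree of the distance from $y$ to the complement of $\Gamma$. It is $+\infty$ if $\Gamma=\mathbb R^m$.

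Thus $y\in\operatorname{int}\Gamma$ exactly when $\operatorname{mar}_\Gamma y>-\infty$. Adding an element of $\Gamma$ does not lower the margin.

The formal shift $\tau=\sum_{l\ge0}\partial^l/l!$ is a field automorphism of $K_j$ over $\mathbb R$. It commutes with $\partial$ and preserves $A_j$. It also preserves leading terms, hence the order, hence every real semialgebraic set.

**Proposition 3.2.** *Let $j$ and $\Gamma$ be as in Definition 3.1, and let $y\in A_j^m\cap\Gamma$. Let $S$ be the least real subspace containing $y$, and put*
$$\tilde y=y+\tau y+\dots+\tau^{m-1}y.$$
*Then $\tilde y$ is interior to $\Gamma\cap S$ relative to $S$. If $y\neq0$, there is a nonzero real vector $w\in\Gamma$ such that*
$$\tilde y-t^{\deg y-m}w\in\Gamma. \tag{5}$$

*Proof.* Assume $y\ne0$. The components of $y$ span a real vector space. Choose a basis $b_1,\dots,b_r$ of it adapted to the filtration by degree. Then the leading terms $a_it^{\beta_i}$ of the $b_i$ are linearly independent over $\mathbb R$. Moreover $y=\sum b_iw_i$, where the $w_i$ form a real basis of $S$.

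Define $g_{li}\in K_{j-1}$ by $t^l\partial^l(a_it^{\beta_i})=g_{li}t^{\beta_i}$ for $0\le l<r$. Since the constants are real, the Wronskian criterion gives $\det(g_{li})\ne0$. Also
$$t^l(\tau-1)^ly=\sum_i(g_{li}+\epsilon_{li})\,t^{\beta_i}w_i,\qquad\deg\epsilon_{li}<0.$$
The inverse of the matrix $(g_{li}+\epsilon_{li})$ has entries of degree at most zero. Hence
$$t^{\beta_i-m}w_i=\sum_{l<r}\mu_{il}\,\tau^ly,\qquad\deg\mu_{il}<0. \tag{6}$$
All $\tau^ly$ lie in $\Gamma$, so $\tilde y\pm t^{\beta_i-m}w_i\in\Gamma$. This proves the first assertion.

Let $\beta=\deg y$, and let $v\ne0$ be the coefficient of $t^\beta$ in $y$. The distance from $v$ to $\Gamma$ belongs to $K_{j-1}$. It has negative degree, since $t^{-\beta}y\in\Gamma$, and therefore it is zero. So the span of the $w_i$ with $\beta_i=\beta$ contains a nonzero point of $\Gamma$. By transfer it contains a nonzero real point $w\in\Gamma$. Now (5) follows from (6). □

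## 4. The conic problem with constant coefficients

Let $\Gamma\subseteq\mathbb R^m$ be a closed convex semialgebraic cone. Let $R$ be a real polynomial matrix with $m$ columns and possibly no rows. We consider locally integrable solutions, on a half-line, of
$$(\mathrm{PK})\qquad R(d/ds)\eta=0,\qquad \eta(s)\in\Gamma\ \text{ a.e.}$$

**Definition 4.1.** A solution $\eta$ is *critical* if $\chi(\eta)\le0$ and $\chi(\langle c,\eta\rangle)=0$ for every nonzero $c\in\Gamma^*$.

A critical solution neither grows exponentially nor approaches a supporting hyperplane exponentially. If one exists, then $\operatorname{int}\Gamma\ne\varnothing$. Our aim is to prove the following statement for all $j\ge1$.

**Statement $S_j$.** *Whenever (PK) has a critical solution, for every $\delta>0$ there is $y\in A_j^m$ with*
$$R(\theta)y=0,\qquad\deg y\le\delta,\qquad\operatorname{mar}_\Gamma y\ge-\delta.$$

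**Proposition 4.1.** *Statement $S_1$ holds.*

*Proof.* It suffices to find $y\in\mathbb R[z]^m$ with $R(d/dz)y=0$ and $y(0)\in\operatorname{int}\Gamma$. Suppose there is none. By separation, some nonzero $c\in\Gamma^*$ annihilates $y(0)$ for every polynomial solution $y$. By translation invariance, $\langle c,y\rangle\equiv0$ for all such $y$.

In Smith coordinates $y=V(d/dz)u$, the equations become $d_i(d/dz)u_i=0$, where some $d_i$ may vanish. Write $c^{\mathsf T}V=(g_1,\dots,g_m)$. Then $g_i(d/dz)$ kills every polynomial killed by $d_i(d/dz)$. So $g_i$ vanishes at $0$ to at least the order of $d_i$, and $g_i=0$ if $d_i=0$. Hence there is a polynomial $q$ with $q(0)\ne0$ such that $d_i$ divides $qg_i$ for all $i$.

For a critical solution $\eta$, the nonnegative function $\langle c,\eta\rangle$ is therefore killed by $q(d/ds)$. Its Laplace transform is thus regular at $0$. But $0$ is its abscissa of convergence, which is a singular point by Landau's theorem [15, Chapter II, §5]. □

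**Proposition 4.2.** *Let $R$ have full row rank, and let $\zeta$ be locally integrable with $\chi(\langle c,\zeta\rangle)=0$ for all real $c\ne0$. Suppose that*
$$\chi(\operatorname{dist}(\zeta,\Gamma))<0,\qquad R(d/ds)\zeta=\sum_i(d/ds)^ih_i,$$
*where the sum is finite and $\chi(h_i)<0$. Then (PK) has a critical solution.*

*Proof.* After multiplying by a smooth cutoff, we may assume that the equation holds on $\mathbb R$ and that all functions vanish for $s<0$. Write $\zeta=\zeta^++d$, where $\zeta^+(s)$ is the point of $\Gamma$ nearest to $\zeta(s)$.

Fix a nonzero maximal minor of $R$. Choose $\delta>0$ such that no root of this minor has real part $-\delta$, and such that $e^{\delta s}d$ and all $e^{\delta s}h_i$ are integrable. Put $\kappa(s)=1/\cosh(\delta s)$. Then $e^{-\delta|s|}\le\kappa\le2e^{-\delta|s|}$, and every derivative of $\kappa$ is $O(\kappa)$. Consequently $\kappa*d$ and $h=R(d/ds)(\kappa*\zeta)$ are $O(e^{-\delta s})$, together with their derivatives.

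The equation $R(d/ds)r=h$ has a solution $r=O(e^{-\delta s})$ on $s\ge0$. To find it, use the adjugate and invert each factor $d/ds-\mu$ of the minor. Integrate from $0$ if $\operatorname{Re}\mu<-\delta$ and from $\infty$ otherwise, and take the real part at the end.

Put $\eta=\kappa*\zeta-r$. Then $R(d/ds)\eta=0$ and
$$\eta=\kappa*\zeta^++O(e^{-\delta s}). \tag{7}$$
For unit vectors $c\in\Gamma^*$, with $C$ independent of $c$,
$$e^{\delta s}\langle c,\eta(s)\rangle\ge\int_0^se^{\delta u}\langle c,\zeta^+(u)\rangle\,du-C.$$
The integral is continuous in $c$. It increases to $+\infty$ with $s$, since $\chi(\langle c,\zeta^+\rangle)=0$. By compactness it exceeds $C$ for all such $c$ when $s$ is large. Thus $\eta(s)\in\Gamma$ eventually.

By Tonelli's theorem, convolution with $\kappa$ preserves both convergence and divergence of $\int^\infty e^{-\alpha s}g\,ds$ when $g\ge0$ and $|\alpha|<\delta$. So (7) shows that $\eta$ is critical. □

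The *size* of (PK) is a common bound for $m$, the number of rows and the degree of $R$, and the number and degrees of the polynomials describing $\Gamma$. It does not involve the values of the coefficients.

**Proposition 4.3.** *Let $\eta$ be a critical solution of (PK). Let $E\subseteq\mathbb R^m$ be a subspace, and let $w$ be a real interior point of $\Gamma\cap E$ relative to $E$. Let $\pi$ be the orthogonal projection onto $E^\perp$, and let $\Gamma'=\operatorname{cl}\pi\Gamma$. There are a matrix $R'$ and a number $M$ such that, for all $j\ge1$:*

(a) *$\pi\eta$ is a critical solution for $(\Gamma',R')$.*

(b) *Every solution $\bar y$ of $R'(\theta)\bar y=0$ over $A_j$ has a lift $y\in A_j^m$ with $\pi y=\bar y$, $R(\theta)y=0$ and $\deg y\le\deg\bar y$. The same holds for $\partial$, with $\deg y\le\deg\bar y+M$.*

(c) *If $\deg y\le a$, $\operatorname{mar}_{\Gamma'}\pi y\ge b$, $b\le a$ and $p>a+M(a-b)$, then $\operatorname{mar}_\Gamma(y+t^pw)\ge b$.*

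*Both $M$ and the size of $(\Gamma',R')$ are bounded in terms of the size of (PK) alone.*

*Proof.* Split $R=(R_1,R_2)$ according to $\mathbb R^m=E^\perp\oplus E$. Euclid's algorithm gives a unimodular polynomial matrix $U$, of bounded degree, with
$$U(R_1,R_2)=\begin{pmatrix}P_1&P_2\\R'&0\end{pmatrix}$$
and $P_2$ of full row rank. Since $(\Gamma')^*=\Gamma^*\cap E^\perp$, assertion (a) follows. Assertion (b) follows from Proposition 3.1 applied to $P_2$. The description of $\Gamma'$ has bounded size by quantifier elimination.

For (c), work first over $\mathbb R$. If $\pi u\in\operatorname{int}\Gamma'=\pi(\operatorname{int}\Gamma)$, then $u+v\in\operatorname{int}\Gamma$ for some $v\in E$. For large $\lambda$ we have $\lambda w-v\in\Gamma$, so $u+\lambda w\in\operatorname{int}\Gamma$. By compactness, for $0<\rho\le1$ there is a least $h(\rho)\ge0$ such that
$$|u|\le1,\quad B(\pi u,\rho)\subseteq\Gamma',\quad\lambda\ge h(\rho)\quad\Longrightarrow\quad u+\lambda w\in\Gamma.$$
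The function $h$ is monotone and semialgebraic, with a description of bounded size. Hence $h(\rho)\le C\rho^{-M}$, where $M$ depends only on the size [5, §2.6].

Transfer this to $K_j$. Choose $\rho>0$ of degree $b$ with $B(\pi y,2\rho)\subseteq\Gamma'$, and put $\Lambda=|y|+\rho$. Then $u+\lambda w\in\Gamma$ for all $u\in B(y,\rho)$ and $\lambda\ge C\Lambda(\Lambda/\rho)^M$. The last expression has degree at most $a+M(a-b)$, so $\lambda=t^p$ is allowed. □

We call $(\Gamma',R')$ the *quotient problem along $E$*. If $E$ is a line contained in $\Gamma$, one may take $w=0$.

## 5. Reduction of time-dependent constraints

A semialgebraic set $\Gamma\subseteq k^m$ defines real sets $\Gamma(t)$ for large $t$, by evaluation of its parameters.

**Theorem 5.1.** *Assume $S_j$. Let $\Gamma\subseteq k^m$ be a closed convex semialgebraic cone. Let $\xi$ be locally integrable, with $\operatorname{ord}\xi<+\infty$ and $\xi(t)\in\Gamma(t)$ a.e. Let $W\subseteq k^m$ be the annihilator of*
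$$V=\{a\in k^m:\operatorname{ord}\langle a,\xi\rangle=-\infty\}.$$
*Then there is $y\in A_j^m\cap\Gamma$ such that:*

(a) *$Ly=0$ for every row $L$ of linear differential operators over $k$ with $L\xi=0$;*

(b) *$\deg\langle a,y\rangle\le\operatorname{ord}\langle a,\xi\rangle+1$ for all $a\in k^m$;*

(c) *$\deg\langle a,y\rangle\ge\operatorname{ord}\langle a,\xi\rangle-1$ whenever $a\in k^m$ is nonnegative on $\Gamma\cap W$.*

*Proof. Step 1: coordinates.* By (4), $\exp(\operatorname{ord}\langle a,\xi\rangle)$ is an ultrametric norm on $k^m/V$. Take an orthogonal basis by (F3), normalize it by powers of $t$, and complete it by a basis of $V$. After the corresponding change of coordinates in $GL_m(k)$, we have $\xi=(\zeta,\nu)$ and $W=k^r\times\{0\}$, where
$$\operatorname{ord}\nu=-\infty,\qquad\operatorname{ord}\langle a,\zeta\rangle=\deg a\quad(a\in k^r). \tag{8}$$
If $r=0$, take $y=0$. Assume $r\ge1$.

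*Step 2: the limit cone.* Put $G=\{u\in k^r:(u,0)\in\Gamma\}$. Let $G_0$ be the set of real points infinitesimally close to $G$. By (F4) it is a closed convex semialgebraic cone.

Over $k$, every unit vector of either cone is infinitesimally close to the other cone, as one sees by taking its real part of degree zero. The supremum of these distances exists in $k$ and is infinitesimal. So for some real $\varepsilon\in(0,1)$,
$$\operatorname{dist}(u,G_0)\le t^{-\varepsilon}|u|\quad(u\in G),\qquad
\operatorname{dist}(u,G)\le t^{-\varepsilon}|u|\quad(u\in G_0). \tag{9}$$

Since $\Gamma$ is closed, compactness and transfer give $\sigma>0$ in $k$ with the following property: if $(u,v)\in\Gamma$ and $|v|\le\sigma|u|$, then $\operatorname{dist}(u,G)\le|u|/t$. Therefore
$$\operatorname{dist}(u,G)\le|u|/t+|v|/\sigma\qquad\text{for all }(u,v)\in\Gamma.$$
This inequality and (9) hold in $\mathbb R$ for all large $t$. With (8) they give
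$$\operatorname{ord}\operatorname{dist}(\zeta,G_0)<0. \tag{10}$$

*Step 3: the limit equations.* On functions, write $\theta=t\,d/dt$. Let $\mathcal N$ be the left $k[\theta]$-module of rows $L$ such that $L\zeta+L_1\nu=0$ near infinity for some row $L_1$ over $k[\theta]$.

Every row has an expansion $L=\sum t^\lambda L_\lambda$, where the $L_\lambda$ are rows over $\mathbb R[\theta]$ of bounded order. This defines its degree and its leading coefficient. The leading coefficients of elements of $\mathcal N$, together with zero, form an $\mathbb R[\theta]$-module $\mathcal N_0$. It is free, so it has a basis consisting of the rows of a matrix $R(\theta)$ of full row rank.

Choose a matrix $P=R(\theta)+P^-$ with rows in $\mathcal N$ and $\deg P^-<0$. Decrease $\varepsilon$ so that $\deg P^-\le-\varepsilon$. Moving coefficients to the right of $\theta$ does not raise their degrees. Hence
$$R(\theta)\zeta=\sum_i\theta^ih_i,\qquad\operatorname{ord}h_i<0. \tag{11}$$

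By (8), (10) and (11), Proposition 4.2 applies to $\zeta(e^s)$. Thus $(G_0,R)$ has a critical solution. Fix $0<\delta<\varepsilon/2$. Statement $S_j$ gives $u\in A_j^r$ with
$$R(\theta)u=0,\qquad\deg u\le\delta,\qquad\operatorname{mar}_{G_0}u\ge-\delta.$$

*Step 4: the exact equations.* Let $J$ be the right inverse of $R(\theta)$ from Proposition 3.1, and put
$$\hat u=\sum_{i\ge0}(-JP^-)^iu.$$
Then $P\hat u=0$ and $\deg(\hat u-u)\le\delta-\varepsilon$.

We claim that $L\hat u=0$ for every $L\in\mathcal N$. Fix an $\mathbb R$-linear complement of $\mathcal N_0$, and write $L_\lambda=q_\lambda R+r_\lambda$ with $r_\lambda$ in this complement. The $L_\lambda$ lie in a finite-dimensional space, so the $q_\lambda$ have bounded order. With $Q=\sum t^\lambda q_\lambda$ we obtain
$$L-QP=\sum t^\lambda r_\lambda-QP^-\in\mathcal N.$$
Its leading coefficient lies in $\mathcal N_0$, so it cannot be a nonzero $r_\lambda$. Hence $\deg(L-QP)\le\deg L-\varepsilon$. Since $L\hat u=(L-QP)\hat u$, repeating the argument shows that $\deg L\hat u=-\infty$. Thus $y=(\hat u,0)$ satisfies (a).

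*Step 5: the exact cone.* Choose $\rho>0$ of degree $-\delta$ with $B(u,\rho)\subseteq G_0$. Let $a$ be a unit vector of $G^*$ over $K_j$. Applying (9) to $u-\rho a\in G_0$ gives
$$\langle a,\hat u\rangle\ge\rho-t^{-\varepsilon}|u-\rho a|-|\hat u-u|\ge\rho/2,$$
because $\delta-\varepsilon<-\delta$. So $\hat u\in G$, that is, $y\in\Gamma$. By (8), the same estimate gives (c), and $\deg\hat u\le\delta$ gives (b). □

## 6. Solvability of the conic problem

Theorem 5.1 replaces by zero those components that decay faster than every power of $t$. To reach the interior of the cone we must restore them. In this section we write $t$ for the time variable of (PK).

**Proposition 6.1.** *Assume $S_j$. Suppose that (PK) has a critical solution $\eta$ with $\operatorname{ord}\eta=-\infty$. There is $M$, depending only on the size, such that for every integer $N\ge M$ some $y\in A_j^m$ satisfies*
$$R(\partial)y=0,\qquad\deg y\le-N+M,\qquad\operatorname{mar}_\Gamma y\ge-N.$$

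*Proof.* We use induction on $m$; the case $m=0$ is trivial. Apply the induction hypothesis and Proposition 4.3 to quotients along lines. We obtain integers $M_1,M_2\ge0$, depending only on the size, with the following property. For every line $E$, every $w$ as in Proposition 4.3 and every integer $N\ge M_1$, there is $y_2\in A_j^m$ with
$$R(\partial)y_2=0,\qquad\deg y_2\le-N+M_1,\qquad\operatorname{mar}_\Gamma(y_2+t^pw)\ge-N\quad(p\ge-N+M_2). \tag{12}$$
If $\Gamma$ contains a line, take $w=0$ and $y=y_2$.

Otherwise choose $c\in\Gamma^*$ with $\langle c,u\rangle\ge|u|$ on $\Gamma$. We first construct real solutions that decay like a prescribed power. The argument is related to Datko's stability criterion [7].

Put $\mu=\langle c,\eta\rangle$. For integers $l\ge0$ let
$$I_l(s)=\int_s^\infty(1+u-s)^l\mu(u)\,du.$$
These functions are finite and positive, and $I_{l+1}'=-\mu-(l+1)I_l$ a.e. If $I_{l+1}/I_l$ were bounded, then $I_{l+1}$ would decay exponentially. This would give $\chi(\mu)<0$, contrary to criticality. So we can choose $s_i$ with $I_{l+1}(s_i)\ge2^iI_l(s_i)$. Put
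$$\eta_l(t)=\sum_{i\ge1}2^{-i}\,\frac{\eta(s_i+t)}{I_l(s_i)},\qquad t>0.$$
The series converges in $L^1((1+t)^ldt)$, and its sum solves (PK). By positivity, $\int(1+t)^{l+1}\langle c,\eta_l\rangle\,dt=\infty$. Hence
$$-l-2\le\operatorname{ord}\langle c,\eta_l\rangle=\operatorname{ord}\eta_l\le-l-1.$$

Theorem 5.1 now gives $y_1\in A_j^m\cap\Gamma$ with $R(\partial)y_1=0$ and $-l-3\le\deg y_1\le-l$. Put $M=M_1+M_2+m+3$, and for $N\ge M$ take $l=N-M_2-m-3$. Then $p=\deg y_1-m\ge-N+M_2$.

By Proposition 3.2 there is a nonzero real $w\in\Gamma$ with $\tilde y_1-t^pw\in\Gamma$. Use (12) with $E=\mathbb Rw$. The vector
$$y=\tilde y_1+y_2=(\tilde y_1-t^pw)+(y_2+t^pw)$$
has the required properties. □

**Proposition 6.2.** *Assume $S_j$. If (PK) has a critical solution $\eta$ with $\operatorname{ord}\eta<+\infty$, then there is $y\in A_j^m\cap\operatorname{int}\Gamma$ with $R(\partial)y=0$.*

*Proof.* Put
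$$E=\{c\in\mathbb R^m:\operatorname{ord}\langle c,\eta\rangle=-\infty\}^\perp,\qquad G=\Gamma\cap E.$$
Apply Theorem 5.1 to $\eta$, and note that $W\subseteq E$ over $k$. We get a solution $y_1$ of $R(\partial)y_1=0$, which lies in $G$ by (b). By (c), $\langle c,y_1\rangle\ne0$ for every nonzero real $c\in E$ that is nonnegative on $G$.

Let $S$ be the least real subspace containing $y_1$. By separation, $G$ has nonempty interior in $E$, and $S$ meets this interior. Therefore the interior of $G\cap S$ relative to $S$ lies in the interior of $G$ relative to $E$ [13, Corollary 6.5.1]. By Proposition 3.2 it contains $\tilde y_1$. Fix a real interior point $w$ of $G$ relative to $E$. Then $\tilde y_1-t^pw\in G$ for some real $p$.

The quotient problem along $E$ has the critical solution $\pi\eta$, and $\operatorname{ord}\pi\eta=-\infty$. By Propositions 6.1 and 4.3(b), for all large $N$ there is $y_2$ with
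$$R(\partial)y_2=0,\qquad\deg y_2\le-N+M,\qquad\operatorname{mar}_{\Gamma'}\pi y_2\ge-N,$$
where $M$ does not depend on $N$. For large $N$, Proposition 4.3(c) gives $y_2+t^pw\in\operatorname{int}\Gamma$. Take $y=\tilde y_1+y_2$. □

**Theorem 6.1.** *Statement $S_j$ holds for every $j\ge1$.*

*Proof.* In view of Proposition 4.1, assume $S_j$. We prove $S_{j+1}$ by induction on $m$, starting from the trivial case $m=0$. Let $\eta$ be critical, and let $\delta>0$.

*Case 1: $\Gamma$ contains a line.* Apply the induction hypothesis to the quotient along this line, and use Proposition 4.3 with $w=0$.

*Case 2: $R(p)w=0$ for some $p\in(0,\delta)$ and some nonzero $w\in\Gamma$.* Take the quotient along $\mathbb Rw$. With $M$ from Proposition 4.3, choose $\delta_1>0$ such that $(1+2M)\delta_1<p$. Apply the induction hypothesis with $\delta_1$, and lift the solution to $y_2\in A_{j+1}^m$. Then $y=y_2+t_{j+1}^pw$ satisfies $R(\theta_{j+1})y=0$ and $\deg y\le\delta$. Its margin is at least $-\delta_1$, by Proposition 4.3(c).

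*Case 3: neither of the above holds.* The function
$$p\mapsto\min\{|R(p)u|:u\in\Gamma,\ |u|=1\}$$
is semialgebraic and positive on $(0,\delta)$. So it is at least $p^M$ for some $M>0$ and all small $p$.

Let $\psi\ge0$ be a smooth cutoff, equal to $1$ near infinity and supported inside the domain of $\eta$. Put
$$X(p)=\int e^{-pt}\psi(t)\eta(t)\,dt\in\Gamma,\qquad p>0.$$
Then $R(p)X(p)$ is the Laplace transform of a compactly supported distribution, so it is bounded near $0$. Hence $|X(p)|=O(p^{-M})$. Since $\Gamma$ is pointed, also $\int e^{-pt}\psi|\eta|\,dt=O(p^{-M})$. Taking $p=1/T$ gives $\int^T\psi|\eta|\,dt=O(T^M)$, and so $\operatorname{ord}\eta<+\infty$.

Proposition 6.2 gives $y\in A_j^m\cap\operatorname{int}\Gamma$ with $R(\partial_j)y=0$. Regard $y$ as an element of $A_{j+1}^m$. Then $R(\theta_{j+1})y=0$, its degree is at most $0$, and its margin is at least $0$. □

## 7. Nonoscillating trajectories of the continuous problem

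**Theorem 7.1.** *Under Condition A, the following are equivalent:*

(i) *the constraints (2), (3) have a tempered trajectory;*

(ii) *there is $y\in\mathbb T^n$ with $(y,y')\in Z(t)$ and $|y|\le t^N$ for some $N$;*

(iii) *the constraints (2), (3) have an analytic, nonoscillating, tempered trajectory.*

*Proof.* By (F1), (ii) implies (iii), which implies (i). Let $x$ be a tempered trajectory. Adding to $Z(t)$ the convex constraint $|x|\le t^N$, for a suitable integer $N$, we only have to find $y\in\mathbb T^n$ with $(y,y')\in Z(t)$.

*Step 1: a solution in every $K_j$.* Let $\Gamma\subseteq k^{1+2n}$ be the closed cone generated by $\{1\}\times Z(t)$. Its section $x_0=1$ is $Z(t)$. Put $C=\{v:(0,0,v)\in\Gamma\}$, and let $\Pi$ be the orthogonal projection with kernel $C\cap(-C)$. Then
$$(x_0,x,v)\in\Gamma\iff(x_0,x,\Pi v)\in\Gamma. \tag{13}$$

The cone $\Pi C$ is closed and pointed. So some $a$ in the range of $\Pi$ satisfies $\langle a,v\rangle\ge2|v|$ on $\Pi C$. There is then $b\in k$ such that
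$$|\Pi v|\le\langle a,v\rangle+b(|x_0|+|x|)\qquad\text{on }\Gamma. \tag{14}$$
By transfer it is enough to check this for a real cone. If (14) failed for every $b$, normalization and compactness would give a unit vector $v\in\Pi C$ with $\langle a,v\rangle\le1$, which is impossible.

For large $\alpha$, integration by parts shows that $\int^Tt^{-\alpha}\langle a,x'\rangle\,dt$ stays bounded as $T\to\infty$. By (14), the function $\xi=(1,x,\Pi x')$ therefore has finite order.

Apply Theorems 5.1 and 6.1. We obtain $(y_0,y_1,y_2)\in\Gamma$ over $K_j$, with $\partial y_0=0$ and $y_2=\Pi\,\partial y_1$. By Theorem 5.1(c), $y_0>0$. In view of (13), the vector $y=y_1/y_0$ satisfies
$$(y,\partial y)\in Z(t)\quad\text{in }K_j. \tag{15}$$

*Step 2: estimates uniform in $j$.* In $K_j$ put
$$\ell_i=t_{j-i}\quad(0\le i<j),\qquad\gamma_i=(\ell_0\cdots\ell_{i-1})^{-1},\qquad\gamma_0=1.$$
Write $g'=\partial g$. Write $g\preceq h$ if $|g|\le C|h|$ for some real $C$, and $g\prec h$ if this holds for every real $C>0$. We claim that, for $j\ge i+2$,
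$$g\preceq\ell_{i+1}\ \Longrightarrow\ g'\prec\gamma_i; \tag{16}$$
$$g\succeq\ell_i\ \Longrightarrow\ g'/g>0\ \text{ and }\ g'/g\succeq\gamma_{i+1}. \tag{17}$$

We argue by induction on $i$. In (16) we have $\deg g\le0$, so $\deg g'\le-1$. This settles $i=0$. For $i\ge1$, let $g_0\in K_{j-1}$ be the coefficient of $t^0$ in $g$. Then $g'=t^{-1}\partial_{j-1}g_0$, up to terms of degree less than $-1$. Apply the case $i-1$ to $g_0$.

In (17), let $g_0t^\alpha$ be the leading term of $g$. Then $\alpha\ge0$, and
$$g'/g=t^{-1}\big(\alpha+\partial_{j-1}g_0/g_0+\text{terms of negative degree}\big).$$
Since $j\ge2$, the middle term is infinitesimal. This proves (17) if $\alpha>0$. If $\alpha=0$, then $i\ge1$, and the case $i-1$ applies to $g_0$.

In particular, the following first-order statements hold in $K_j$ for all $j\ge i+2$:
$$|g|\le\ell_{i+1}\Longrightarrow|g'|<\gamma_i,\qquad|g|\ge\ell_i\Longrightarrow g'/g>\gamma_{i+2}. \tag{18}$$

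*Step 3: the limit.* Let $K$ be a nonprincipal ultraproduct of the ordered differential fields $(K_j,\partial_j)$. It contains elements $\ell_i$ for all $i\ge0$, with $\ell_0=t$. It satisfies (18) and contains a solution of (15). Put
$$\mathcal O=\{g\in K:|g|\le\ell_i\text{ for all }i\}.$$
This is a convex subring, because $2\ell_{i+1}\le\ell_{i+1}^2\le\ell_i$. No $\ell_i$ belongs to it. Coarsenings of this kind are familiar from [2].

If $g>\mathcal O$, then $g'>0$ by (18). Let $h\in\mathcal O$ and $0\ne g\in\mathfrak m$. By (18), $|h'|<\gamma_i$ for every $i$. Applying (18) to $1/g$ gives $|g'/g|>\gamma_{i+2}$ for some $i$. For this $i$,
$$\frac{|h'|}{|g'/g|}<\frac{\gamma_{i+3}}{\gamma_{i+2}}=\frac1{\ell_{i+2}}\in\mathfrak m.$$
Thus $K$ is a pre-$H$-field containing $\mathbb R(t)$, with $t>\mathcal O$. Condition (15) is a finite disjunction of systems of differential equations and inequalities over $\mathbb R(t)$. By (F2)(a) it has a solution in $\mathbb T$. □

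We call the data *rational* if $Z$ and the graph of $f$ are given by formulas with rational coefficients.

**Corollary 7.1.** *Under Condition A, the infimum of (1) over tempered trajectories equals its infimum over nonoscillating tempered trajectories. For rational data, there is an algorithm that decides whether a tempered trajectory exists and computes this infimum. The infimum is then $\pm\infty$ or a real algebraic number.*

*Proof.* Let $Z_c$ be obtained from $Z$ by adding the constraint $f(x,t)\le c$. Let $\mathcal C$ be the set of real $c$ for which $Z_c$ has a tempered trajectory. The first infimum equals $\inf\mathcal C$. By Theorem 7.1, so does the second.

The set $\mathcal C$ is defined among the constants of $\mathbb T$ by the formula
$$\exists s,a,u,y:\quad s'=1,\quad a'=0,\quad su'=au,\quad|y|^2\le u,\quad(y,y')\in Z_c(s).$$
Indeed, $s$ must be a translate of $t$, and $u$ must be a constant multiple of $s^a$. So the formula describes the nonoscillating tempered solutions in $\mathbb T$, up to a translation of time. For rational data it has no parameters other than $c$. With $Z$ in place of $Z_c$, it is a sentence expressing feasibility, and this is decidable by (F2)(b).

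In the same way we can decide whether $\mathcal C$ is empty or unbounded below. Otherwise the sentence "$\mathcal C$ has an infimum among the constants" holds in $\mathbb T$. It then holds in the model with algebraic constants, where this infimum is some algebraic number $\alpha$. The sentence "$\inf\mathcal C=\alpha$" therefore holds in $\mathbb T$. We find $\alpha$ by enumerating the real algebraic numbers and deciding these sentences. □

**Corollary 7.2.** *Assume Condition A.*

(a) *If every $D(t)$ is bounded, then Theorem 7.1 and Corollary 7.1 hold with the word "tempered" omitted.*

(b) *Let $F$, $D$ and $f$ be independent of time. If there is a trajectory of at most exponential growth, then there is a nonoscillating one of at most exponential growth. Corollary 7.1 holds for this class of trajectories. If $|v|\le C(1+|x|)$ on $Z$, this class contains every trajectory.*

*Proof.* In (a), the function $\sup\{|x|:(x,v)\in Z(t)\}$ is semialgebraic and finite wherever $Z(t)\ne\varnothing$. So every trajectory is tempered.

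In (b), denote the original time by $s$ and put $t=e^s$. The inclusion becomes $dx/dt\in t^{-1}F(x)$, which satisfies Condition A for $t\ge1$. Exponential growth becomes polynomial growth. Composition with $\exp$ takes Hardy fields to Hardy fields, and the identity germ can be adjoined to any Hardy field. The last assertion is Gronwall's inequality. □

## 8. Examples

### 8.1. Iterated logarithms

Let $\ell_0=t$, $\ell_{i+1}=\log\ell_i$ and $\gamma_i=\ell_i'=(\ell_0\cdots\ell_{i-1})^{-1}$. For $r\ge1$, consider the following constraints on the state $(u_0,\dots,u_r,w)$:
$$u_0'=1,\qquad u_i\ge1\quad(0\le i\le r),\qquad u_i'\ge\frac1{u_0\cdots u_{i-1}}\quad(1\le i\le r),$$
$$2w'+w^2+\sum_{i=1}^r(u_i')^2\le0.$$
They are autonomous, closed, convex and semialgebraic. Since $\gamma_i'=-\gamma_i(\gamma_1+\dots+\gamma_i)$, one trajectory is $u_i=\ell_i$, $w=\gamma_1+\dots+\gamma_r$. We show that every nonoscillating trajectory satisfies
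$$u_r=\ell_r+O(1).$$

Enlarge its Hardy field to contain the $\ell_i$, and put $q=\sum_{i=1}^r(u_i')^2$. The positive function $Y=\exp(\frac12\int w)$ satisfies $4Y''+qY\le0$. On the other hand, the equation $4Y''+q_0Y=0$ with
$$q_0=\gamma_1^2+\dots+\gamma_r^2+2\gamma_{r+1}^2$$
is oscillatory [8]. Since $q-q_0$ eventually has constant sign, Sturm's comparison theorem gives $q<q_0$ eventually.

Suppose that $u_l=\ell_l+O(1)$ for all $l<i$. The lower bounds on the derivatives give $u_l'\ge\gamma_l(1-O(1/\ell_{l-1}))$ for $1\le l\le i$. Hence $(u_l')^2\ge\gamma_l^2-\gamma_{r+1}^2$ for these $l$ and large $t$. Together with $q<q_0$, this yields $(u_i')^2=\gamma_i^2+O(\gamma_{i+1}^2)$. Thus $u_i'=\gamma_i+O(\gamma_i/\ell_i^2)$, and the error is integrable. So $u_i=\ell_i+O(1)$, and the claim follows by induction.

Consequently neither exponential polynomials nor any fixed number of logarithms would suffice in Theorem 7.1, even for autonomous inclusions.

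### 8.2. Convexity and endpoint constraints

Consider $x_1'=x_2$, $x_2'=-x_1$. If $D$ is the unit circle, trajectories exist and all of them oscillate. So convexity cannot be omitted from Theorem 7.1. If $D$ is the unit disc, the only nonoscillating trajectory is zero. So the theorem also fails if a nonzero initial state is prescribed.
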